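\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{model}{Model}
\newtheorem{regime}{Asymptotic regime}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}

\title{Superpolynomial lower bounds for Gibbs samplers and their couplings in sparse rank-one matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Coupled blocked Gibbs samplers have been proposed as a way of computing unbiased posterior estimates for probabilistic matrix factorization at a cost linear in the number $N$ of ratings. We show that this scaling fails asymptotically for the rank-one model on sparse designs, including connected designs of bounded degree and random designs with ten ratings per user on average. For data drawn from the model with any signal-to-noise ratio $\lambda>0$, the mixing time is at least $\exp\{(\lambda/2-o(1))\log^2N\}$ with high probability, with or without local centering, and even modulo the sign symmetry. The same bound holds for the meeting time of any coupling started from two independent posterior draws. For any initial distribution and any Markovian coupling, some indicator function has no unbiased coupled estimator with polynomial expected run length and variance. The constant $\lambda/2$ is exact for the two-block Gibbs sampler when the hyperparameters are known, the degrees are bounded and $\lambda$ is small. With smaller constants, the lower bounds extend to joint updates of blocks of bounded size, and to every rank on suitably constructed bounded-degree designs.
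\end{abstract}

\section{Introduction}
Unbiased Markov chain Monte Carlo (UMCMC) runs two copies of a chain until they meet, and uses their differences to cancel the initialization bias \citep{GR14,JOA20}. Its usefulness for large models depends on how the meeting time grows with the amount of data. \citet{CPZ24} proved that, for reversible blocked Gibbs samplers (BGSs) with Gaussian targets, a practical coupling meets within the relaxation time up to logarithmic factors. For two-factor Gaussian crossed effects models on sparse random designs, this gives a cost that is linear in the number $N$ of observations, up to those factors.

The same paper treats probabilistic matrix factorization (PMF), where user and item effects are multiplied instead of added. It introduces a BGS with local centering and reports, for rank one, meeting times of about ten iterations in simulations with dense and sparse designs. This evidence is numerical, and it raises the question of whether the Gaussian theory extends to PMF.

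In this work we answer the question negatively for sparse designs. Consider rank one and data generated by the model, with signal-to-noise ratio $\lambda$. We show that every sampler that updates users and items in turn, by polynomially many posterior-invariant steps per iteration, needs
\[
\exp\{(\lambda/2-o(1))\log^2N\}
\]
iterations to mix. The cause is a collection of user--item pairs with very large ratings, whose signs are uncertain under the posterior but almost never change along the chain. No choice of initial distribution or Markovian coupling then gives unbiased coupled estimates of all bounded functions with polynomial run length and variance. We also prove a matching upper bound on the mixing time for known hyperparameters, bounded degrees and small $\lambda$. In that setting the exponent, including its constant, is determined.

Section \ref{sec:mot} presents the model, the designs and the related literature, and Section \ref{sec:back} defines the couplings and samplers. The main results are stated in Section \ref{sec:bounds} and applied to local centering in Section \ref{sec:app}, where we also discuss their limits. Proofs are collected in the appendix.

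\section{Motivation and objectives}\label{sec:mot}
A design is a simple bipartite graph $G$ with $N$ edges. Its vertices are the users $i$ and the items $j$, and its edges $e=ij$ are the observed pairs. We use $a$ for a vertex of either type.

\begin{model}[Probabilistic matrix factorization]\label{mod:pmf}
For a fixed rank $d$,
\begin{equation}\label{eq:model}
y_{ij}=\rho\,u_i^\top v_j+\tau_0^{-1/2}z_{ij},\qquad u_i,v_j\sim N(0,1_d),\quad z_{ij}\sim N(0,1),
\end{equation}
where the $u_i$, $v_j$, $z_{ij}$ and the pair $(\rho,\tau_0)$ are independent. The prior of $(\rho,\tau_0)$ is any probability distribution on $(0,\infty)^2$ that does not depend on $N$. A point mass corresponds to known hyperparameters. We call $\lambda=\rho^2\tau_0$ the signal-to-noise ratio.
\end{model}

With Gamma hyperpriors this is Model 3 of \citet{CPZ24}, a version of the model of \citet{SM08}. We always assume that the data are generated by Model \ref{mod:pmf}. Our lower bounds therefore do not rely on misspecification or on adversarial data.

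\subsection{Asymptotic regimes of interest}
We consider sequences of designs with $N\to\infty$. Random designs are independent of all variables in \eqref{eq:model}, and we condition on them.

\begin{regime}[Sparse designs with cells of size $s$]\label{reg}
Fix $s\ge2$. One connected component of $G$ contains $n=N^{1-o(1)}$ connected sets of $s$ vertices, called \emph{cells}, with the following properties. Each cell is touched by at most $D_N=o(\log N/\log\log N)$ edges. The sets obtained by adding to each cell its neighbors are pairwise disjoint.
\end{regime}

\begin{lem}\label{lem:designs}
Regime \ref{reg} holds in the following cases.
\begin{enumerate}
\item[(i)] For every $s$, if $G$ is connected and has maximum degree $o(\log N/\log\log N)$.
\item[(ii)] For every $s$, with probability tending to one, if there are $I$ users and $I$ items and each pair is observed independently with probability $c/I$, for a fixed $c>1$.
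\item[(iii)] For $s=2d$, with cells that are complete bipartite graphs $K_{d,d}$, if $G$ is obtained from a connected design of bounded degree by replacing each vertex with $d$ copies and each edge with $K_{d,d}$.
\end{enumerate}
\end{lem}

The random biregular designs in Corollary 2 of \citet{CPZ24} fall under (i) with probability tending to one. Case (ii) with $c=10$ is the sparse regime of their PMF experiments.

\subsection{Related literature}
Upper bounds on the cost of UMCMC are available for Gaussian BGSs \citep{CPZ24} and for contractive couplings \citep{PP26}. For PMF, slow mixing is commonly attributed to the global symmetries of the factorization, which motivates methods that break them \citep{DSG20}. For a fully observed spiked matrix, \citet{GGY26} show in a suitable parameter range that Langevin dynamics is exponentially slow from the worst start and fast from symmetric starts. Our obstruction remains after all the orthogonal symmetries have been factored out. We are not aware of an earlier superpolynomial lower bound of this kind for well-specified PMF.

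Slow relaxation caused by rare regions is known in statistical physics as a Griffiths effect; see \citet{CMM97} for rigorous results. The closest mechanism that we know is that of \citet{GG24}, where the largest bonds of a heavy-tailed mean-field spin glass create metastable wells. By contrast, spin glasses with Gaussian couplings on sparse random graphs mix in polynomial time at high temperature \citep{EZ24}. In PMF all inputs are Gaussian, and the large bonds arise from the product in \eqref{eq:model}. The bonds are dependent, and the variables to be sampled are unbounded.

Our upper bound adapts three known tools: disagreement percolation \citep{BM94}, spectral independence \citep{ALO20} in the random-pinning form of \citet{CE22}, and the reduction to small components of \citet{CLV21}. We prove the versions that we need.

\section{Background on couplings and local samplers}\label{sec:back}
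\subsection{Notation}
Write $x=(u,v)=(x_a)_a$ and $\theta=(x,\rho,\tau_0)$, and let $\pi$ be the posterior. Stars denote the values that generated the data, as in $\theta^*$ and $\lambda^*$. The symbols $\bP$ and $\bE$ refer to the law of $(\theta^*,y)$, and ``with high probability'' (w.h.p.) means with $\bP$-probability tending to one. The symbols $\Pr$ and $\E$ refer to simulation with the data held fixed. By Bayes' formula, for $F\ge0$,
\begin{equation}\label{eq:bayes}
\bE\int F(\theta,y)\,\pi(d\theta)=\bE F(\theta^*,y).
\end{equation}

Applying one orthogonal matrix to all the $x_a$ in a connected component of $G$ leaves $\pi$ unchanged. Two states are \emph{equivalent} if they differ by such transformations, and a function is \emph{invariant} if it is constant on equivalence classes. We write $\|\cdot\|_{TV}$ for total variation distance and $\|\cdot\|_{inv}$ for the smaller distance defined by invariant events only. The mixing time $t_{mix}$ of a kernel $P$ is the least $t$ such that $\sup_\theta\|P^t(\theta,\cdot)-\pi\|_{TV}\le1/4$.

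\subsection{Coupled estimators}
Given an initial distribution $\pi_0$, which may depend on the data, a \emph{coupling} is a pair of $P$-chains $(X^t)$ and $(Y^t)$ with $X^0\sim\pi_0P$ and $Y^0\sim\pi_0$ independent. This is the initialization of \citet{CPZ24}. The coupling is \emph{Markovian} if the pair is a Markov chain whose transition from $(\theta,\theta')$ has marginals $P(\theta,\cdot)$ and $P(\theta',\cdot)$. Their one-step and two-step couplings are Markovian. We use the meeting time
\[
T=\inf\{t\ge0:\ X^\ell\text{ and }Y^\ell\text{ are equivalent for all }\ell\ge t\},
\]
which is at most the time of exact coalescence.

A \emph{coupled estimator} of $\pi(h)$ with random run length $M\ge T$ is a linear combination, possibly with random coefficients, of $h(X^\ell)$ for $0\le\ell<M$ and $h(Y^\ell)$ for $1\le\ell<M$. This covers the lag-one estimators of \citet{JOA20}, with any burn-in and any averaging window.

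\subsection{Local and alternating kernels}
Let $d=1$. A $\pi$-invariant kernel is \emph{$k$-local} if, almost surely and after possibly replacing its output by an equivalent state, the vertices at which $x_a$ has changed sign contain no connected set of size $k+1$. Any $\pi$-invariant update of all the users given the items is $1$-local, since no two users are adjacent. Any $\pi$-invariant joint update of $k$ vertices is $k$-local. There is no restriction on how magnitudes and hyperparameters are updated.

For general $d$, a $\pi$-invariant kernel is \emph{alternating} if, up to equivalence, it changes at least one of $u$ and $v$ only by a positive scalar factor. A \emph{$k$-local sampler}, or an \emph{alternating sampler}, is a composition of at most $N^K$ kernels of the corresponding type, where $K$ is a fixed constant. Reversibility is not assumed.

\section{Bounds for sparse matrix factorization}\label{sec:bounds}
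\subsection{Lower bounds for rank one}
\begin{thm}\label{thm:lower}
Consider Model \ref{mod:pmf} with $d=1$. Fix $k\ge1$ and $\varepsilon\in(0,1/4)$, assume Regime \ref{reg} with $s=k+1$, and set
\begin{equation}\label{eq:tN}
t_N=\Big\lceil\exp\Big\{(1-\varepsilon)\frac{2\lambda^*}{s^2}\log^2N\Big\}\Big\rceil .
\end{equation}
With high probability, the following statements hold for all $k$-local samplers $P$.
\begin{enumerate}
\item[(a)] $\int\|P^{t_N}(\theta,\cdot)-\pi\|_{inv}\,\pi(d\theta)\ge1-\varepsilon$. In particular $t_{mix}>t_N$.
\item[(b)] If $\pi_0=\pi$, every coupling satisfies $\Pr(T>t_N)\ge1-\varepsilon$.
\item[(c)] For every $\pi_0$ such that $\|\pi_0P^\ell-\pi\|_{TV}\to0$ as $\ell\to\infty$, every Markovian coupling satisfies $\E[(T-t_N)_+]\ge1-\varepsilon$ and $\E[T^2]\ge t_N$.
\item[(d)] For every $\pi_0$ there is an indicator function $h$ such that, under every Markovian coupling, every unbiased coupled estimator $H$ of $\pi(h)$ satisfies
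\[
\E[M]\,\big(1+\Var(H)\big)\ge t_N^{1/3}/16 .
\]
If $P$ commutes with the symmetries of $\pi$, then $h$ is invariant.
\end{enumerate}
\end{thm}

We explain the exponent informally for $k=1$, where it equals $(1-\varepsilon)\lambda^*\log^2N/2$. A product of two Gaussians has exponential tails, so the largest ratings have size about $\rho\log N$. Such a rating fixes the sign of $u_iv_j$, but it does not distinguish $(u_i,v_j)$ from $(-u_i,-v_j)$. If the neighbors of $i$ and $j$ have small effects, the other ratings do not settle the matter either. A sampler that cannot reverse both signs at once must pass through a state with a residual of about $\rho\log N$, which costs $\tau_0\rho^2\log^2N/2$ in log-likelihood. Reversing one such pair and not another changes the sign of a predicted rating, so the frozen information is not a labeling convention.

Parts (c) and (d) allow arbitrary initialization, for instance at a posterior mode. Two chains that start with the same signs may well meet quickly. The theorem shows that the rare runs in which they do not then carry a superpolynomial weight.

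\subsection{A matching upper bound}
For known hyperparameters, the two-block Gibbs sampler draws $u$ given $v$ and then $v$ given $u$. Its $u$-component is a reversible chain with nonnegative spectrum \citep{LWK94}. Let $T_{rel}$ be the inverse of its spectral gap.

\begin{thm}\label{thm:upper}
For every $D\ge2$ there is $\lambda_0>0$ with the following property. Consider Model \ref{mod:pmf} with $d=1$, known hyperparameters and $\lambda\le\lambda_0$, on connected designs of maximum degree at most $D$. Then the two-block Gibbs sampler satisfies
\[
\frac{\log T_{rel}}{\log^2N}\longrightarrow\frac\lambda2,\qquad\frac{\log t_{mix}}{\log^2N}\longrightarrow\frac\lambda2\qquad\text{in $\bP$-probability.}
\]
Moreover, for each $\varepsilon>0$, w.h.p.\ every $\pi_0$ admits a coupling, not necessarily Markovian, such that $\Pr\big(T>\exp\{(1+\varepsilon)\lambda\log^2N/2\}\big)\le6/N$.
\end{thm}

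Thus the constant in parts (a) and (b) of Theorem \ref{thm:lower} cannot be increased for $k=1$. The main point of the proof is that the barriers created by the polynomially many large ratings do not add up. Only the highest local barrier contributes to the leading order.

\subsection{Examples of every rank}
\begin{thm}\label{thm:rank}
Consider Model \ref{mod:pmf} with any fixed $d$, and assume Regime \ref{reg} with cells $K_{d,d}$. Then the conclusions of Theorem \ref{thm:lower} hold for all alternating samplers, with $s=2d$ in \eqref{eq:tN}.
\end{thm}

Lemma \ref{lem:designs}(iii) provides connected bounded-degree designs of this kind. The frozen quantity is now the sign of the determinant of the $d$ user vectors in a cell.

\section{Application to the local centering sampler}\label{sec:app}
One iteration of Algorithm 4 of \citet{CPZ24} consists of five conditional draws. The first two update $\rho$ given $\rho u$ and then $\rho u$, with $v$ fixed. The next two exchange the roles of $u$ and $v$, and the last updates $\tau_0$. Each draw is $\pi$-invariant and leaves $u$ or $v$ unchanged. The sampler is therefore alternating, and $1$-local if $d=1$. It also commutes with the symmetries. Lemma \ref{lem:designs} and Theorem \ref{thm:lower} give the following.

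\begin{cor}
Consider Model \ref{mod:pmf} with $d=1$, proper Gamma hyperpriors, $I$ users and $I$ items, and each pair observed with probability $10/I$. As $I\to\infty$, w.h.p.\ the local centering sampler satisfies (a)--(d) of Theorem \ref{thm:lower}, with $t_N=\lceil\exp\{(1-\varepsilon)\lambda^*\log^2N/2\}\rceil$ and an invariant $h$.
\end{cor}

By Lemma \ref{lem:designs}(i), the same holds on the biregular designs for which \citet[Corollary 2]{CPZ24} obtain logarithmic meeting times in the additive model. Their bound has no counterpart for rank-one PMF, even if arbitrary powers of $N$ are allowed.

\begin{rem}[Finite samples]
Our results are asymptotic and do not contradict the experiments of \citet{CPZ24}, which have $I\le1000$. With ten ratings per user, the configurations used in our proof require about eighteen neighboring effects to be small at once. They should not be expected at that size.
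\end{rem}

\begin{rem}[What is not proved]
For arbitrary $\pi_0$ we obtain superpolynomial bounds on $\E[T^2]$ and on the product in (d), but not on $\E[T]$ alone. The function $h$ in (d) depends on the data, the sampler and $\pi_0$, and particular posterior summaries may be much easier to estimate. We do not show that the constants are sharp outside the setting of Theorem \ref{thm:upper}. Theorem \ref{thm:rank} does not cover the designs of Lemma \ref{lem:designs}(ii) when $d\ge2$. Finally, dense designs and moves that reverse clusters of unbounded size are outside the scope of our bounds.
\end{rem}

\begin{thebibliography}{99}
\bibitem[Anari et~al.(2020)]{ALO20} N.~Anari, K.~Liu and S.~Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. \emph{FOCS}, 2020.
\bibitem[van den Berg and Maes(1994)]{BM94} J.~van den Berg and C.~Maes. Disagreement percolation in the study of Markov fields. \emph{Ann. Probab.} 22, 1994.
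\bibitem[Biswas et~al.(2019)]{BJV19} N.~Biswas, P.~E. Jacob and P.~Vanetti. Estimating convergence of Markov chains with $L$-lag couplings. \emph{NeurIPS}, 2019.
\bibitem[Bollob\'as et~al.(2007)]{BJR07} B.~Bollob\'as, S.~Janson and O.~Riordan. The phase transition in inhomogeneous random graphs. \emph{Random Structures Algorithms} 31, 2007.
\bibitem[Ceriani et~al.(2024)]{CPZ24} P.~M. Ceriani, A.~Pandolfi and G.~Zanella. Linear-cost unbiased posterior estimates for crossed effects and matrix factorization models via couplings. arXiv:2410.08939.
\bibitem[Cesi et~al.(1997)]{CMM97} F.~Cesi, C.~Maes and F.~Martinelli. Relaxation of disordered magnets in the Griffiths' regime. \emph{Comm. Math. Phys.} 188, 1997.
\bibitem[Chen and Eldan(2022)]{CE22} Y.~Chen and R.~Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{FOCS}, 2022.
\bibitem[Chen et~al.(2021)]{CLV21} Z.~Chen, K.~Liu and E.~Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. \emph{STOC}, 2021.
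\bibitem[De et~al.(2020)]{DSG20} S.~De, H.~Salehi and A.~Gorodetsky. Efficient MCMC sampling for Bayesian matrix factorization by breaking posterior symmetries. arXiv:2006.04295.
\bibitem[Efthymiou and Zampetakis(2024)]{EZ24} C.~Efthymiou and K.~Zampetakis. On sampling diluted spin glasses using Glauber dynamics. arXiv:2403.08921.
\bibitem[Gheissari and Grant(2024)]{GG24} R.~Gheissari and C.~Grant. Metastability in Glauber dynamics for heavy-tailed spin glasses. arXiv:2407.11874.
\bibitem[Gheissari et~al.(2026)]{GGY26} R.~Gheissari, C.~Grant and T.~Yu. Mixing times of Langevin dynamics for spiked matrix models. arXiv:2604.20008.
\bibitem[Glynn and Rhee(2014)]{GR14} P.~W. Glynn and C.-H. Rhee. Exact estimation for Markov chain equilibrium expectations. \emph{J. Appl. Probab.} 51A, 2014.
\bibitem[Jacob et~al.(2020)]{JOA20} P.~E. Jacob, J.~O'Leary and Y.~F. Atchad\'e. Unbiased Markov chain Monte Carlo methods with couplings. \emph{J. R. Stat. Soc. B} 82, 2020.
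\bibitem[Liu et~al.(1994)]{LWK94} J.~S. Liu, W.~H. Wong and A.~Kong. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. \emph{Biometrika} 81, 1994.
\bibitem[Papp and Power(2026)]{PP26} T.~P. Papp and S.~Power. Efficiency bounds for the coalescing, lagged, unbiased Markov chain Monte Carlo estimator under contractivity. arXiv:2612.07272.
\bibitem[Salakhutdinov and Mnih(2008)]{SM08} R.~Salakhutdinov and A.~Mnih. Bayesian probabilistic matrix factorization using Markov chain Monte Carlo. \emph{ICML}, 2008.
\end{thebibliography}

\appendix
\section{Proofs}
\subsection{Proof of Lemma \ref{lem:designs}}
\begin{proof}
In cases (i) and (ii), we claim that the maximum degree is at most $\log N$, and that one component contains $N^{1-o(1)}$ vertices within distance $s$ of which all degrees are $o(\log N/\log\log N)$. This is clear in (i). In (ii), with probability tending to one, $N$ is of order $I$, the degree bound holds, and one component contains a positive fraction of the vertices \citep{BJR07}. The expected number of vertices of degree above $\sqrt{\log I}$ is at most $Ie^{-\sqrt{\log I}}$ for large $I$. Only $o(I)$ vertices lie within distance $s$ of them, which proves the claim.

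Balls of radius $2s$ have polylogarithmic size. We can therefore greedily select $N^{1-o(1)}$ of the vertices in the claim at mutual distances greater than $2s$, and grow a cell from each. For (iii), apply (i) with $s=2$ to the original design and take the copies of the resulting cells.
\end{proof}

\subsection{Proof of Theorems \ref{thm:lower} and \ref{thm:rank}}
Both theorems follow from Lemma \ref{lem:label}, which in turn uses Lemma \ref{lem:hyper}. The two lemmas are proved after the theorems.

\begin{lem}\label{lem:label}
Under the assumptions of either theorem, there is an invariant function $b(\theta)$ with finitely many values, determined by $y$, such that w.h.p.\ every admissible sampler satisfies
\begin{equation}\label{eq:label}
\max_c\pi(b=c)+\Pr\nolimits_{X^0\sim\pi}\big(b(X^{t_N})\ne b(X^0)\big)\le\varepsilon/2 .
\end{equation}
\end{lem}

\begin{proof}[Proof of Theorems \ref{thm:lower} and \ref{thm:rank}]
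Assume \eqref{eq:label} and write $t=t_N$. Let $\nu_\theta$ be the law of $b$ under $P^t(\theta,\cdot)$. For any law $\nu$ on the values of $b$ we have $\|\nu_\theta-\nu\|_{TV}\ge\nu_\theta(b(\theta))-\nu(b(\theta))$. Integrating gives
\begin{equation}\label{eq:far}
\int\|\nu_\theta-\nu\|_{TV}\,\pi(d\theta)\ge1-\varepsilon/2 .
\end{equation}
Taking for $\nu$ the law of $b$ under $\pi$ proves (a).

If $T\le t$, then either $b(X^0)=b(Y^0)$, or one of the chains has different values of $b$ at times $0$ and $t$. For $\pi_0=\pi$ these events have total probability at most $\varepsilon$, which proves (b).

For (c) and (d) we use a telescoping argument in the spirit of \citet{JOA20} and \citet{BJV19}. Let $\nu$ be the law of $b$ under $\pi_0P^t$, and put $g(\theta)=\|\nu_\theta-\nu\|_{TV}$. Under a Markovian coupling, the conditional laws of $b(X^t)$ and $b(Y^t)$ given $X^0$ are $\nu_{X^0}$ and $\nu$, because $Y^0$ is independent of $X^0$. Hence $\E g(X^0)\le\Pr(T>t)$. For $\ell\ge1$, the variables $Y^\ell$ and $X^{\ell-1}$ have the same law. Conditioning on $(X^\ell,Y^\ell)$ gives
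\[
\E g(X^\ell)-\E g(X^{\ell-1})=\E[g(X^\ell)-g(Y^\ell)]\le\E\|\nu_{X^\ell}-\nu_{Y^\ell}\|_{TV}\le\Pr(T>t+\ell).
\]
Therefore
\begin{equation}\label{eq:tele}
\E g(X^\ell)\le\sum_{m=0}^{\ell}\Pr(T>t+m).
\end{equation}
Under the assumption of (c), let $\ell\to\infty$ and use \eqref{eq:far} to get $\E[(T-t)_+]\ge1-\varepsilon/2$. The bound on $\E[T^2]$ follows from $T^2\ge4t(T-t)_+$.

For (d), let $h$ be the indicator of $\{g>1/2\}$. It is invariant if $P$ commutes with the symmetries. Since $g\le1$, \eqref{eq:far} gives $\pi(h)\ge1-\varepsilon\ge3/4$. Put $p=\Pr(T>t)\le\E[M]/t$. By \eqref{eq:tele} and Markov's inequality, $\Pr(h(X^\ell)=1)\le2(\ell+1)p$ for $\ell\ge0$, and $\Pr(h(Y^\ell)=1)\le2\ell p$ for $\ell\ge1$. With $L=\lceil t^{1/3}\rceil\le2t^{1/3}$ we obtain
\[
\Pr(H\ne0)\le\Pr(M>L)+\sum_{\ell=0}^{L-1}(4\ell+2)p\le\frac{\E[M]}{L}+\frac{2L^2\,\E[M]}{t}\le\frac{9\,\E[M]}{t^{1/3}} .
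\]
By Cauchy--Schwarz, $9/16\le(\E H)^2\le(1+\Var(H))\Pr(H\ne0)$, which proves (d).
\end{proof}

\begin{lem}\label{lem:hyper}
In Regime \ref{reg} there is an estimator $\hat\rho(y)>0$ with $\hat\rho/\rho^*\to1$ in $\bP$-probability. Moreover, for each $\delta>0$, w.h.p.\ $\pi\big(\tau_0<(1-\delta)\tau_0^*\big)\le e^{-N^{1/4}}$.
\end{lem}
\begin{proof}
Choose one edge inside each cell. Given the hyperparameters, the corresponding $n$ ratings are i.i.d., and the mean of $\cos(my_e)$ is
\[
\psi_m(\rho,\tau_0)=(1+m^2\rho^2)^{-d/2}e^{-m^2/(2\tau_0)},\qquad m=1,2 .
\]
The ratio $\psi_1^4/\psi_2=\{(1+4\rho^2)/(1+\rho^2)^4\}^{d/2}$ is strictly decreasing in $\rho$. So $\psi=(\psi_1,\psi_2)$ is continuous and injective, and hence a homeomorphism onto an open subset of $\mathbb R^2$.

Let $\hat\psi$ be the vector of the two empirical means, and let $\mathcal A=\{\theta:\|\hat\psi-\psi(\rho,\tau_0)\|_\infty\le N^{-1/4}\}$. By \eqref{eq:bayes} and Hoeffding's inequality,
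\[
\bE\,\pi(\mathcal A^c)=\bP(\theta^*\notin\mathcal A)\le4\exp(-nN^{-1/2}/2)\le e^{-N^{1/3}}
\]
for large $N$. Thus w.h.p.\ $\theta^*\in\mathcal A$ and $\pi(\mathcal A^c)\le e^{-N^{1/4}}$. On this event, $\hat\psi$ and all the values of $\psi$ on $\mathcal A$ are within $2N^{-1/4}$ of $\psi(\rho^*,\tau_0^*)$. Let $\hat\rho$ be the first coordinate of $\psi^{-1}(\hat\psi)$, or $1$ if this is undefined. Both claims follow from the continuity of $\psi^{-1}$, since the prior does not depend on $N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:label}]
Choose $\delta\in(0,1/2)$ with $(1-\delta)^2(1-2\delta)^2>1-\varepsilon$, and set
\[
\omega=\hat\rho\,(1-2\delta)\frac{2\log N}{s},\qquad\kappa^2=(1-\delta)\frac{2\log N}{s}.
\]

\emph{Step 1: definition of $b$.} For Theorem \ref{thm:lower}, call a cell $S$ \emph{heavy} if $|y_e|\ge\omega$ for all edges inside it. Its \emph{orientation} is the sign of $x_a$ at a fixed vertex $a\in S$. For Theorem \ref{thm:rank}, let $y_S$ be the $d\times d$ matrix of ratings inside $S$, and let $u_S,v_S$ be the matrices whose rows are its user and item vectors. Call $S$ heavy if the least singular value of $y_S$ is at least $\omega$. Its orientation is the sign of $\det u_S$.

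In both cases, let $b(\theta)$ be the vector of orientations of the heavy cells, identified with its negative. The sign of $0$ is taken to be $0$. All cells lie in one component, so $b$ is invariant.

\emph{Step 2: $b$ rarely changes.} Define
\[
Q_S(\theta)=\sum_{ij\text{ inside }S}(y_{ij}-\rho\,u_i^\top v_j)^2,\qquad\mathcal B=\{\theta:\ Q_S(\theta)\ge\omega^2\text{ for some cell }S\}.
\]
The set $\mathcal B$ is invariant. Let $S$ be heavy and $\theta\notin\mathcal B$. In the first case, $u_iv_j$ has the sign of $y_{ij}$ on every edge inside $S$. Since $S$ is connected, two states outside $\mathcal B$ differ either in all $k+1$ signs on $S$ or in none, and a $k$-local kernel cannot reverse all of them. In the second case, the segment from $y_S$ to $\rho\,u_Sv_S^\top$ contains no singular matrix, so $\det u_S\det v_S$ has the sign of $\det y_S$. Up to equivalence, an alternating kernel preserves the sign of one of the two determinants, and hence of both if it ends outside $\mathcal B$.

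In either case, a move between two states outside $\mathcal B$ preserves $b$. In a stationary run, the state after each constituent kernel has law $\pi$. The second term of \eqref{eq:label} is therefore at most $(N^Kt_N+1)\pi(\mathcal B)$.

Under $\bP$, the variable $\tau_0^*Q_S(\theta^*)$ is chi-squared with at most $s^2$ degrees of freedom. By \eqref{eq:bayes},
\[
\bE\int\sum_Se^{(1-\delta)\tau_0Q_S(\theta)/2}\,\pi(d\theta)\le N\delta^{-s^2/2},
\]
so the integral is at most $N^2$ w.h.p. Combining this with Lemma \ref{lem:hyper}, w.h.p.
\[
\pi(\mathcal B)\le e^{-N^{1/4}}+N^2\exp\{-(1-\delta)^2\tau_0^*\omega^2/2\}.
\]
Here $\tau_0^*\omega^2/2=(\hat\rho/\rho^*)^2(1-2\delta)^2\,2\lambda^*s^{-2}\log^2N$. By the choice of $\delta$, $(N^Kt_N+1)\pi(\mathcal B)\to0$ in $\bP$-probability.

\emph{Step 3: many heavy cells have small neighbors.} Call a cell $S$ \emph{loose} if $x^*$ satisfies the following two conditions.
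\begin{itemize}
\item In the first case, $|x_a^*|\in[\kappa,2\kappa]$ for all $a\in S$. In the second case, all singular values of $u_S^*$ and $v_S^*$ lie in $[\kappa,2\kappa]$.
\item Every neighbor $a\notin S$ of $S$ has $\|x_a^*\|\le(2\kappa\sqrt{D_N})^{-1}$.
\end{itemize}
For large $N$, the first condition holds on a unit ball whose center has squared norm $s(\kappa+1)^2$. One can take the center $x_a=\kappa+1$ in the first case and $u_S=v_S=(\kappa+1)1_d$ in the second. This condition thus has probability at least $e^{-(1+o(1))s\kappa^2/2}=N^{-1+\delta-o(1)}$. The second condition is independent of it and has probability at least $\exp\{-O(D_N\log\log N)\}=N^{-o(1)}$.

Different cells involve disjoint sets of variables. Hence the number $n_*$ of loose cells is a sum of independent indicators with mean at least $N^{\delta-o(1)}$, and $n_*\to\infty$ in probability. W.h.p.\ $\max_e|z_e|\le2\sqrt{\log N}$ and $\rho^*\kappa^2-2s\sqrt{\log N/\tau_0^*}\ge\omega$. On this event every loose cell is heavy.

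\emph{Step 4: $b$ is uncertain under the posterior.} Let $J=\mathrm{diag}(-1,1,\dots,1)$. Applying $J$ to all vectors in a cell preserves the prior, the inner products inside the cell, and looseness. It reverses the orientation. For a loose cell, it shifts the mean of the ratings on the edges leaving the cell by a vector of norm at most $2\rho^*$.

Condition on the hyperparameters, on $x^*$ outside the cells, and on the configuration of each cell up to $J$. The orientations are then independent fair signs, and they affect disjoint sets of ratings. Guessing the orientation of a loose cell amounts to deciding between two Gaussians whose means are at most $2\sqrt{\lambda^*}$ standard deviations apart. This succeeds with probability at most $\Phi(\sqrt{\lambda^*})$, where $\Phi$ is the standard normal distribution function. By independence, any function of $y$ recovers the orientations of all loose cells, up to a common sign, with conditional probability at most $2\Phi(\sqrt{\lambda^*})^{n_*}$.

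Let $\hat c(y)$ maximize $\pi(b=c)$. By \eqref{eq:bayes}, Step 3 and bounded convergence,
\[
\bE\max_c\pi(b=c)=\bP\big(b(\theta^*)=\hat c(y)\big)\le2\,\bE\big[\Phi(\sqrt{\lambda^*})^{n_*}\big]+o(1)\longrightarrow0 .
\]
Together with Step 2, this proves \eqref{eq:label}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
Take $\lambda_0\le1$ and multiply the ratings by $\sqrt{\tau_0}$, so that $y_{ij}=\sqrt\lambda\,u_i^*v_j^*+z_{ij}$. Write $a'\sim a$ for adjacency in $G$, and let $r_a=(\sum_{a'\sim a}y_{aa'}^2)^{1/2}$. The full conditional of $x_a$ is $N(m_a,1/q_a)$, where
\[
q_a=1+\lambda\sum_{a'\sim a}x_{a'}^2,\qquad m_a=\frac{\sqrt\lambda}{q_a}\sum_{a'\sim a}y_{aa'}x_{a'} .
\]
By Cauchy--Schwarz, for every value of $x_{-a}$,
\begin{equation}\label{eq:moments}
q_a^2m_a^2\le r_a^2(q_a-1),\qquad\E[x_a^2\mid x_{-a}]\le1+r_a^2 .
\end{equation}

Let $\mu$ be the marginal posterior of $u$. Integrating out $v$ leaves one factor per item. Hence $\mu$ is a Markov random field, with positive density, on the graph $G'$ that joins two users when they share an item. From now on, connectivity of sets of users refers to $G'$. This graph has at most $N$ vertices and degrees at most $D^2$. Each user therefore belongs to at most $(eD^2)^m$ connected sets of size $m$.

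For a set $A$ of users, let $\gamma(A)$ be the least constant $\gamma\ge1$ such that, for all bounded $f=f(u)$ and all $u_{A^c}$,
\[
\Var(f\mid u_{A^c})\le\gamma\sum_{i\in A}\E\big[\Var(f\mid u_{-i},v)\mid u_{A^c}\big].
\]
Given $u_{A^c}$, the components of $A$ are independent. The Efron--Stein inequality then gives
\begin{equation}\label{eq:tensor}
\gamma(A)\le\max\{\gamma(A'):A'\text{ is a component of }A\}.
\end{equation}
The proof uses the next two lemmas, which are proved afterwards.

\begin{lem}\label{lem:si}
If $\lambda_0=\lambda_0(D)$ is small enough, then w.h.p., for all $A$, all $u_{A^c}$ and all bounded $f$,
\[
\sum_{i\in A}\Var\big(\E[f\mid u_i,u_{A^c}]\mid u_{A^c}\big)\le\eta\Var(f\mid u_{A^c}),\qquad\eta=2\log N .
\]
\end{lem}

\begin{lem}\label{lem:small}
Fix $c_1,\varepsilon>0$. W.h.p., every connected $A$ with $|A|\le c_1\log N$ satisfies
\[
\gamma(A)\le\gamma_0:=\exp\{(1+\varepsilon/2)\lambda\log^2N/2\}.
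\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Relaxation time.} Fix a bounded $f$ and let $V(A)=\E\Var(f\mid u_{A^c})$. Let $A_p$ contain each user independently with probability $p$, and put $F(p)=\E V(A_p)$. Differentiating this polynomial, and using the law of total variance and Lemma \ref{lem:si}, we get
\[
pF'(p)=\E\sum_{i\in A_p}\big[V(A_p)-V(A_p\setminus\{i\})\big]\le\eta F(p).
\]
Hence $\Var_\mu f=F(1)\le p^{-\eta}F(p)$. Take $p=(e^2D^2)^{-1}$, so that $p^{-\eta}=N^{c_0}$ with $c_0=2\log(e^2D^2)$, and take $c_1=c_0+2$.

The probability that $A_p$ has a component larger than $c_1\log N$ is at most $N(eD^2p)^{c_1\log N}=N^{-c_0-1}$. On this event we use $V(A_p)\le\Var_\mu f$. Otherwise we use \eqref{eq:tensor} and Lemma \ref{lem:small}. This gives
\[
\Var_\mu f\le N^{c_0}\gamma_0\sum_i\E\Var(f\mid u_{-i},v)+N^{-1}\Var_\mu f .
\]
Each summand is at most $\E\Var(f\mid v)$, which is the Dirichlet form of the $u$-chain. Therefore
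\begin{equation}\label{eq:trel}
T_{rel}\le2N^{c_0+1}\gamma_0 .
\end{equation}

\emph{Mixing time.} Let $\mathcal L(u,v)=\exp\{-\frac12\sum_{ij}(y_{ij}-\sqrt\lambda\,u_iv_j)^2\}\le1$. Let $\mathcal L_1(u)$, $\mathcal L_2(v)$ and $Z\le1$ be its prior averages over $v$, over $u$, and over both. Gaussian integration gives $\mathcal L_1(u)\ge e^{-\|y\|^2/2}\prod_jq_j^{-1/2}$, and similarly for $\mathcal L_2$. Thus
\[
\log\frac{\pi(u\mid v)}{\mu(u)}=\log\frac{Z\,\mathcal L(u,v)}{\mathcal L_1(u)\mathcal L_2(v)}\le\|y\|^2+\frac12\sum_a\log q_a .
\]
Let $\nu$ be the law of the $u$-chain after one step from any point. It is a mixture of the laws $\pi(\cdot\mid v)$. The ratings have exponential tails, so $\max_ar_a=O(\log N)$ w.h.p. By convexity of relative entropy and \eqref{eq:moments}, $\mathrm{KL}(\nu\,\|\,\mu)=O(N\log^2N)\le N^2$.

The negative part of $\log(d\nu/d\mu)$ has $\nu$-mean at most $1$, so the set where $d\nu/d\mu>e^{N^3}$ has $\nu$-mass at most $2/N$. The remaining part of $d\nu/d\mu$ has $L^2(\mu)$ norm at most $e^{N^3/2}$. After $\lceil N^3T_{rel}\rceil$ further steps, its centered norm is at most $e^{-N^3/2}$. Consequently
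\begin{equation}\label{eq:tmix}
\sup_\theta\|P^t(\theta,\cdot)-\pi\|_{TV}\le3/N\qquad\text{for }t\ge N^3T_{rel}+3 .
\end{equation}

\emph{Conclusion.} Lemma \ref{lem:designs}(i), Theorem \ref{thm:lower}(a) with $k=1$, and \eqref{eq:tmix} give $t_N<t_{mix}\le N^3T_{rel}+4$ w.h.p. Since $\varepsilon$ is arbitrary, this and \eqref{eq:trel} prove both limits. For the last claim, let $t=\lceil N^3T_{rel}\rceil+3$. Given $(X^0,Y^0)$, couple $X^t$ and $Y^t$ maximally, and draw each path from its conditional law given its endpoints. Afterwards, run the chains together if $X^t=Y^t$ and independently otherwise. By \eqref{eq:tmix}, $\Pr(T>t)\le6/N$.
\end{proof}

Both remaining proofs use the following fact. Let $B$ be a bounded positive self-adjoint operator on $L^2$ of a probability measure. Then
\begin{equation}\label{eq:fact}
\|B^mf\|_\infty\le C_f\,\beta^m\ \text{ for all bounded $f$ and all }m\ge1\quad\Longrightarrow\quad\|B\|\le\beta .
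\end{equation}
Indeed, $\langle f,Bf\rangle^m\le\langle f,B^mf\rangle$ for unit vectors $f$ by Jensen's inequality, and bounded functions are dense. We write $\osc f=\sup f-\inf f$.

\begin{proof}[Proof of Lemma \ref{lem:si}]
By \eqref{eq:moments}, the relative entropy of $N(m_i,1/q_i)$ with respect to $N(0,1)$ is
\[
\tfrac12(m_i^2+q_i^{-1}-1+\log q_i)\le\tfrac12(1+r_i^2)(q_i-1).
\]
Apply Pinsker's inequality and average over $v$ given $u_{-i}$, using \eqref{eq:moments} again. It follows that any two full conditionals of $u_i$ under $\mu$ are within total variation distance
\[
p_i=\min\Big\{1,\Big[\lambda(1+r_i^2)\sum_{j\sim i}(1+r_j^2)\Big]^{1/2}\Big\}.
\]
The same then holds for mixtures of full conditionals.

Given $y$, declare user $i$ open, and every other user $i'$ open independently with probability $p_{i'}$. Let $\mathcal C_i$ be the open component of $i$. Since $\bE r_a^2\le2D$, Cauchy--Schwarz gives $\bE p_{i'}\le\bar p:=(1+2D)\sqrt{D\lambda}$. For users at mutual $G'$-distances at least $3$, the $p_{i'}$ depend on disjoint coordinates of $(x^*,z)$ and are independent. Any $m-1$ users include at least $(m-1)/(2D^4)$ such users. Hence, for small $\lambda_0$,
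\[
\bE\,\E\,e^{|\mathcal C_i|}\le\sum_{m\ge1}(e^2D^2)^m\,\bar p^{\,(m-1)/(2D^4)}\le2e^2D^2 .
\]
By Markov's inequality and a union bound, w.h.p.\ $\E e^{|\mathcal C_i|}\le N^2$ for all $i$. On this event $\E|\mathcal C_i|\le\eta$ for all $i$.

Fix $A$, $u_{A^c}$ and $i\in A$. We couple the two conditional laws of $u_A$ that correspond to two values of $u_i$. As long as some unassigned user $i'\in A$ is adjacent to a disagreement, draw its two values from a maximal coupling of their conditional laws given the values already assigned. They differ with probability at most $p_{i'}$, so we can arrange that they differ only if $i'$ is open. When no such user remains, the Markov property allows the remaining values to be drawn identically. All disagreements then lie in $\mathcal C_i$.

Let $\Pi_i$ be the centered conditional expectation given $u_i$, acting on $L^2(\mu(\cdot\mid u_{A^c}))$. The coupling shows that $\osc(\Pi_ig)\le\Pr(i'\in\mathcal C_i)\osc g$ whenever $g$ depends only on $u_{i'}$. Put $B=\sum_{i\in A}\Pi_i$. Expanding $B^m$ and using $\sum_{i'}\Pr(i'\in\mathcal C_i)\le\eta$, we get
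\[
\|B^mf\|_\infty\le\osc(B^mf)\le|A|\,\eta^{m-1}\osc f .
\]
By \eqref{eq:fact}, $\|B\|\le\eta$, which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:small}]
\emph{Step 1: the data on connected sets.} Choose $\delta>0$ with $(1+\delta)^4<1+\varepsilon/2$. For a set $A$ of users, let $W_A$ be the sum of $(x_a^*)^2$ over $A$ and its adjacent items, plus the sum of $z_e^2$ over the edges touching $A$. It is chi-squared with at most $(2D+1)|A|$ degrees of freedom. The Chernoff bound with parameter $1/(2+2\delta)$ gives
\[
\bP\big(W_A>2(1+\delta)^2\log N+C|A|\big)\le N^{-1-\delta}\Big[(1+1/\delta)^{D+1/2}e^{-C/(2+2\delta)}\Big]^{|A|}.
\]
For $C=C(D,\delta)$ large enough, a union bound shows that w.h.p.
\begin{equation}\label{eq:W}
W_A\le2(1+\delta)^2\log N+C|A|\qquad\text{for all connected }A .
\end{equation}
We also have the deterministic bounds
\begin{equation}\label{eq:r}
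\sum_{i\in A}r_i\le\frac D2\,(W_A+|A|),\qquad\Big(\sum_{i\in A}r_i^2\Big)^{1/2}\le\frac{\sqrt\lambda}2\,W_A+\sqrt{W_A}.
\end{equation}
The first follows from $2|y_{ij}|\le(u_i^*)^2+(v_j^*)^2+z_{ij}^2+1$. For the second, use the triangle inequality, and bound the sum of $(u_i^*v_j^*)^2$ over the edges touching $A$ by $\sum_i(u_i^*)^2\sum_j(v_j^*)^2\le W_A^2/4$.

Taking singletons in \eqref{eq:W} and \eqref{eq:r} shows that all ratings are $O(\log N)$. So there is $R=O(\log N)$ with $r_i\le R$ and $1+\sum_{j\sim i}(1+r_j^2)\le R^2/2$ for all users $i$.

\emph{Step 2: removing one user.} We show that, for every $A$ and every $i\in A$,
\begin{equation}\label{eq:remove}
\gamma(A)\le24R^2e^{r_i^2/2}\,\gamma(A\setminus\{i\}).
\end{equation}
Work conditionally on $u_{A^c}$. Consider the kernel on $u_i$ that draws $(u_{-i},v)$ given $u_i$ and then redraws $u_i$. By \eqref{eq:moments} and Markov's inequality, the first draw gives $q_i\le R^2$ with probability at least $1/2$. In that case $\sqrt{q_i}\,|\xi-m_i|\le r_i+1/R$ for all $|\xi|\le R^{-2}$. Since $(r_i+1/R)^2\le r_i^2+3$ and $q_i\ge1$, the density of the second draw is at least $e^{-r_i^2/2}/12$ on $[-R^{-2},R^{-2}]$. The kernel therefore satisfies a Doeblin condition, and contracts oscillations by the factor $1-\alpha$, where $\alpha=e^{-r_i^2/2}/(12R^2)$.

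Let $\Pi$ and $\Pi'$ be the centered conditional expectations given $u_i$ and given $(u_{-i},v)$. By \eqref{eq:fact}, $\|\Pi\Pi'\|^2=\|\Pi\Pi'\Pi\|\le1-\alpha$. As they are orthogonal projections, $\|\Pi+\Pi'\|\le1+\|\Pi\Pi'\|\le2-\alpha/2$. Thus
\[
\frac\alpha2\Var f\le\E\Var(f\mid u_i)+\E\Var(f\mid u_{-i},v).
\]
Bounding the first term on the right by means of $\gamma(A\setminus\{i\})\ge1$ gives \eqref{eq:remove}.

\emph{Step 3: separating the large ratings.} Let $A$ be connected with $|A|\le c_1\log N$. By \eqref{eq:W} and \eqref{eq:r}, $\sum_{i\in A}r_i=O(\log N)$. Use \eqref{eq:remove} to remove all users with $r_i\le\sqrt{\log N}$. The logarithm of the resulting factor is at most
\[
|A|\log(24R^2)+\tfrac12\sqrt{\log N}\sum_{i\in A}r_i=O(\log^{3/2}N).
\]
At most $O(\sqrt{\log N})$ users remain. By \eqref{eq:tensor}, it suffices to treat each component $A'$ of the remaining set separately. For such a component, \eqref{eq:W} gives $W_{A'}\le(2(1+\delta)^2+o(1))\log N$. Remove all its users by \eqref{eq:remove}, and use $\gamma(\emptyset)=1$ and \eqref{eq:r}, to obtain
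\[
\log\gamma(A')\le|A'|\log(24R^2)+\frac12\sum_{i\in A'}r_i^2\le\Big(\frac\lambda2(1+\delta)^4+o(1)\Big)\log^2N .
\]
All error terms are uniform in $A$, so the lemma follows from the choice of $\delta$.
\end{proof}
\end{document}
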